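# Differentially-Private Online Mean Release Must Reveal Three Moments, and Need Reveal No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private collaborative mean estimation, an agent keeps releasing noisy versions of its running sample mean. Differential privacy protects each sample, but not the distribution that the samples come from. We ask how much of this distribution the releases must disclose. The binary counting mechanism has mean squared noise $\mathrm{polylog}(t)/t^2$ at time $t$ and discloses all of it. We show that every online mechanism with this accuracy reveals the mean, the variance, and the skewness. We then construct an $(\epsilon,0)$-differentially private mechanism with this accuracy that hides everything else, up to an arbitrarily small total variation distance over the infinite horizon. More generally, with mean squared noise $O(t^{\gamma-2})$, the number of moments that must be revealed is three for $0<\gamma\le 1/5$, two for $1/5<\gamma<1$, and one for $1\le\gamma<2$.

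## I. Introduction

Agents that collect similar data can learn faster by exchanging summaries of it. Asadi *et al.* [2] formalized this as collaborative online personalized mean estimation, where the summaries are running sample means; see also [3]. Yakimenka *et al.* [1] added differential privacy (DP) [5] through two release mechanisms, PM-I and PM-II, adapted from private counting [6], [7]. A communication-constrained version appears in [4].

One of the variance estimators of [1, Sec. V-B] needs no additional release, since the variance can be read off the noisy means already sent. This helps an honest receiver, but it also shows that a stream meant to convey one number conveys more. What else can the receiver learn about the sender's distribution, and how much of this could a better mechanism prevent?

Hiding properties of a distribution has been studied under the names Pufferfish, distribution, and summary statistic privacy [8]–[10]. Duval [11] showed that coarse sampling can make the jump law of a compound Poisson process unidentifiable. The question is also related to strong approximation. An agent that knows its distribution and sees its whole stream in advance can release a Gaussian walk within $O(\log t)$ of its partial sums [12], and so reveal only two moments. Approximations that respect the flow of information are studied in [13]. To our knowledge, the unavoidable leakage of a running mean with a given mean squared error has not been determined.

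Our contributions are the following.

- We prove that every online mechanism, private or not, with mean squared noise $O(t^{-9/5})$ reveals the first three moments (Theorem 1). Only a bound on the second moment of the noise is assumed.
- We construct a pure DP mechanism with mean squared noise $\mathrm{polylog}(t)/t^2$ that hides everything beyond these three moments (Theorem 2). It does not need to know the distribution. In contrast, PM-I and PM-II reveal the entire distribution (Proposition 3).
- A variant also hides the skewness, with mean squared noise $t^{-9/5}\mathrm{polylog}(t)$. This determines the leakage at every polynomial accuracy (Corollary 1).

## II. Preliminaries

### A. Notation

We write $\varphi_z$ for the density of $\mathcal N(0,z)$, and $\varphi=\varphi_1$. With $\partial=-\mathrm d/\mathrm dx$, the Hermite polynomials are defined by $\mathrm{He}_a\varphi=\partial^a\varphi$. We let $\langle x\rangle=1+|x|$, and $[x]_b$ is $x$ clipped to $[-b,b]$. Convolution is denoted by $*$, total variation distance by $\mathrm{TV}$, and the Wasserstein distance of order one by $W_1$.

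### B. System Model (Problem Formulation)

We consider one sending agent in the model of [1]. Fix $0<\sigma_0<1/2$, and let $\mathfrak D$ be the set of distributions on $[0,1]$ with variance at least $\sigma_0^2$. The agent receives i.i.d. samples $X^{(1)},X^{(2)},\dots$ from an unknown $\mathcal D\in\mathfrak D$. Their running mean is $\bar X^{(t)}$.

An *online mechanism* produces at each time $t$ a release $\bar X^{(t)}+Z^{(t)}$, computed from the first $t$ samples and private randomness. The noise $Z^{(t)}$ may depend on the data. The sequence of all releases is the *transcript*. For a nondecreasing function $r\ge1$, the mechanism has *noise profile* $r$ if

$$\mathbb E\big[(Z^{(t)})^2\big]\le r(t)/t^2\qquad\text{for all }t\text{ and all }\mathcal D\in\mathfrak D .$$

Under round-robin (RR) scheduling, PM-I has a linear profile and PM-II has a polylogarithmic one.

### C. Differential Privacy and Leakage

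A mechanism is $(\epsilon,0)$-DP if changing one sample changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

**Definition 1.** Let $\mathsf T_{\mathcal D}$ be the law of the transcript under $\mathcal D$.

- A mechanism *reveals $k$ moments* if $\mathsf T_{\mathcal D}$ and $\mathsf T_{\mathcal D'}$ are mutually singular whenever $\mathcal D,\mathcal D'\in\mathfrak D$ differ in one of their first $k$ moments.
- It *hides all but $k$ moments with leakage $\eta$* if $\mathrm{TV}(\mathsf T_{\mathcal D},\mathsf T_{\mathcal D'})\le\eta$ whenever $\mathcal D,\mathcal D'\in\mathfrak D$ share their first $k$ moments.

### D. Mathematical Tools

We use a simple form of the Hellinger process bounds of [16].

**Lemma 1.** Let two laws on finite sequences have the same initial law and transition kernels $K_i$ and $K_i'$. Put $d_i=1-\int\sqrt{\mathrm dK_i\,\mathrm dK_i'}$, and let $\mathcal G_i$ be an event determined before step $i$. If $\sum_i\mathbb E[d_i\mathbf 1_{\mathcal G_i}]\le\theta$ and $\Pr[\bigcup_i\mathcal G_i^c]\le\theta'$ under the first law, then the two laws are within $\theta'+4\theta^{1/3}$ in total variation.

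*Proof:* Assume $0<\theta<1$ and put $A=\theta^{2/3}$. Let $T$ be the first $i$ at which $\mathcal G_i$ fails or $d_1+\dots+d_i>A$. Consider the hybrid law that uses $K_i'$ before $T$ and $K_i$ from $T$ on.

On every path, $\prod_{i<T}(1-d_i)\ge1-A$. Hence the hybrid has Hellinger affinity at least $1-A$ with the first law, and is within $\sqrt{2A}$ of it. It agrees with the second law unless $T$ occurs, which has hybrid probability at most $\theta'+\theta/A+\sqrt{2A}$. ∎

## III. Our Approach

Our mechanism, PM-III($k$), has a parameter $k\in\{2,3\}$. It has three ingredients:

- a private estimate of the distribution;
- an online correction, which replaces block sums by synthetic sums whose joint law depends, up to a small error, on only $k$ moments;
- PM-II, applied to the synthetic sums.

The following heuristic explains the number three. Sums of $\tau$ samples from two distributions that share $k$ moments differ, after smoothing, by about $\tau^{-(k-1)/2}$ in total variation. Replacing a sum with this probability costs $\tau\cdot\tau^{-(k-1)/2}$ in mean square, which is bounded exactly when $k\ge3$. We make such rare replacements online, and at all scales together, by giving the tracking error a density with tails of order $|h|^{-3}$.

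### A. Epochs and Parameters

For $\ell\ge\ell_0$, epoch $\ell$ consists of the times in $(n,2n]$, where $n=2^\ell$. It is cut into $N=n/m$ blocks of length $m$. Let $\rho=\ell^{-c}$, where $c\ge2$ is an absolute constant.

- For $k=3$, $m$ is the least power of two with $m\ge\rho^{-2}$, and $b_0=b_1=b_2=0$.
- For $k=2$, $m$ is the least power of two with $m\ge n^{1/5}\rho^{-5}$, and
$$b_2=\frac1{\rho\sqrt m},\qquad b_1=\frac{b_2^2}{\rho^2},\qquad b_0=\frac{b_1^2}{\rho^2}.$$

In both cases, $m^{-1/2}\le\rho$ and $Nb_0^2\le\rho^2$.

All estimates below are for large $\ell$ and are uniform over $\mathfrak D$. We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le C\ell^dB$. Here $C$ may depend on $\sigma_0,\epsilon,c$, while **$d$ is absolute and does not depend on $c$**. Only finitely many such estimates occur. We can therefore fix $c$ so that each quantity shown to be $\tilde O(\rho^{1/3})$ is eventually at most $\ell^{-2}$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

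### B. Private Estimate of the Distribution

Before epoch $\ell$, bin the samples from the times $(n/2,n]$ into $\lceil\sqrt n\,\rceil$ equal cells. Add Laplace noise of scale $6/\epsilon$ to each count. Let $\hat{\mathcal D}$ be a distribution on the left endpoints of the cells whose cumulative probabilities are closest, in the maximum norm, to the noisy cumulative frequencies. If its variance is below $\sigma_0^2/2$, replace it by $\mathrm{Bernoulli}(1/2)$.

This step is $(\epsilon/3,0)$-DP. By Hoeffding's inequality and the Laplace tail bound, except with negligible probability,

$$W_1(\hat{\mathcal D},\mathcal D)\lesssim n^{-1/2}.\tag{1}$$

### C. Correction Step

The correction uses a *working distribution* on $[0,1]$, with mean $\mu$ and variance $\sigma^2\ge\sigma_0^2/2$. Let $P$ be the law of the standardized sum of $m$ samples from it. Let $\kappa=O(m^{-1/2})$ be the third moment of $P$. The signed density $q=(1+\kappa\partial^3/6)\varphi$ has the same first three moments as $P$.

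The target density of the tracking error is

$$\pi=(1-\rho)\varphi+\rho\pi_1,\qquad \pi_1=\int_1^\infty\varphi_z\,z^{-2}\,\mathrm dz .$$

Direct integration gives $\pi_1(h)\ge\langle h\rangle^{-3}/C$ and $|\pi_1^{(a)}(h)|\le C\langle h\rangle^{-3-a}$. The same integral taken over all $z>0$ equals $|h|^{-3}$. For $|h|\ge\ell$, both $\varphi^{(a)}(h)$ and the contribution of $z<1$ are $O(e^{-h^2/4})$. Hence, for $a\le3$,

$$\begin{gathered}\rho\langle h\rangle^{-3}\lesssim\pi(h)\lesssim\langle h\rangle^{-3},\qquad |\pi^{(a)}(h)|\lesssim\pi(h)\langle h\rangle^{-a},\\ \pi(h)=\rho|h|^{-3}\big(1+O(h^{-2})\big)\quad\text{for }|h|\ge\ell.\end{gathered}\tag{2}$$

The mechanism keeps a state $u=(u_0,u_1,u_2)$ in the cube $\|u-(1,0,0)\|_\infty\le\rho\ell$. For $s\in\{\pm1\}^3$, let $u^+(s)$ be the projection onto this cube of

$$\big(u_0+b_0s_0,\ \ (1-b_0)u_1+b_1s_1,\ \ (1-b_1)u_2+b_2s_2\big).$$

Define $g_u=(u_0+u_1\partial+u_2\partial^2)\pi$ and

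$$R_u(y,s)=\begin{cases}\kappa\,\mathrm{He}_3(y)/6,&k=3,\\[1mm] s_0u_1y+s_1u_2y+s_2\dfrac{\kappa}{6b_2}\displaystyle\sum_{a=0}^2u_a\mathrm{He}_{a+1}(y),&k=2.\end{cases}$$

For $|y|\le\ell$, both $R_u$ and its derivative in $y$ are $\tilde O(\rho)$. When $k=3$, the state stays at $(1,0,0)$ and the signs play no role.

Step $i$ produces a pair $(y_i,s^{(i)})$ and a state $u^{(i)}$. Put $\Gamma_{u,\tau}=g_u*(P-q)*P^{*(\tau-1)}$ and

$$\nu_i(v)=\sum_{j=1}^i\Gamma_{u^{(j-1)},\,i-j+1}\Big(v+[y_j+\dots+y_{i-1}]_{\ell\sqrt{i-j}}\Big).\tag{3}$$

This is Lindeberg's telescoping sum, with each term carried along the synthetic path.

Write $\bar y=[y]_\ell$, $\varphi^*(y)=\varphi(\bar y)e^{-\ell|y-\bar y|}$, and $u=u^{(i-1)}$. The kernel $K_i(y,s\mid v)$ is the probability density in $(y,s)$ proportional to

$$\begin{gathered}F_i(y,s\mid v)=\tfrac18\varphi^*(y)\big(1+R_u(\bar y,s)\big)\,G_i(y,s\mid v),\\ G_i(y,s\mid v)=g_{u^+(s)}(v-\bar y)+\nu_i(v).\end{gathered}\tag{4}$$

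**Lemma 2.** For $u$ in the cube, $1\le\tau\le N$, $|w|\le\ell\sqrt\tau$, and $a\in\{0,1\}$,

$$|\Gamma^{(a)}_{u,\tau}(v+w)|\lesssim\rho^2(\tau+v^2)^{-(5+a)/2}.$$

For two working distributions at $W_1$-distance $\tilde O(n^{-1/2})$, the values $\Gamma_{u,\tau}(v+w)$ differ by $\tilde O\big(n^{-1/2}\rho^2(\tau+v^2)^{-5/2}\big)$.

*Proof:* See Appendix A. ∎

Summing over $\tau$ and using (2), we obtain, for every history,

$$|\nu_i(v)|+|\nu_i'(v)|\lesssim\rho^2\langle v\rangle^{-3},\qquad G_i=\pi(v-\bar y)\big(1+\tilde O(\rho)\big).\tag{5}$$

Thus $F_i>0$ and $K_i$ is well defined. Since $G_i$ varies over $(y,s)$ by a factor $\tilde O(1/\rho)$, the kernel gives negligible mass to $|y|>\ell/3$, uniformly in $v$. For $|v|\ge2\ell$, (2) also gives

$$G_i=\pi(v)\Big(A+\frac{3\bar y}{v}+\tilde O\big(b_0+\rho/|v|+v^{-2}\big)\Big),\tag{6}$$

where $A=u_0+\nu_i(v)/\pi(v)=1+\tilde O(\rho)$ does not depend on $(y,s)$.

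Let $\mathcal E_i$ be the event that, for all $0\le j'<j\le i$,

$$\|u^{(j)}-(1,0,0)\|_\infty\le\rho\ell/2\quad\text{and}\quad|y_{j'+1}+\dots+y_j|\le\ell\sqrt{j-j'}.$$

On $\mathcal E_{i-1}$, neither the projection in $u^+$ nor the clipping in (3) is active at step $i$.

**Lemma 3.** Let $f_u(y,s)=\varphi(y)(1+R_u(y,s))/8$. Let $\alpha_0=\pi$ and $\alpha_i(h)=g_{u^{(i)}}(h)+\nu_i(h+y_i)$. On $\mathcal E_{i-1}$, with $u=u^{(i-1)}$,

$$\sum_s\int f_u(y,s)\big(g_{u^+(s)}(v-y)+\nu_i(v)\big)\,\mathrm dy=(\alpha_{i-1}*P)(v).$$

*Proof:* By (3), the right side equals $(g_u*q)(v)+\nu_i(v)$. Since $f_u$ has total mass one, it suffices to show that $\sum_sf_u(\cdot,s)*g_{u^+(s)}=g_u*q$. This is immediate for $k=3$.

For $k=2$, put $\mathsf U=u_0+u_1\partial+u_2\partial^2$. Averaging over the signs shows that the sum is obtained by applying to $\pi*\varphi$ the operator

$$u_0+(1-b_0)u_1\partial+(1-b_1)u_2\partial^2+b_0u_1\partial+b_1u_2\partial^2+\tfrac\kappa6\partial^3\mathsf U=\big(1+\tfrac\kappa6\partial^3\big)\mathsf U.\qquad∎$$

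When the working distribution is the true one, Lemma 3 makes $\alpha_i$ essentially the unnormalized conditional density of the tracking error given the synthetic past. Building a coupling from such an identity is the intertwining idea of Diaconis and Fill [14]. Steering an error so that it keeps a fixed law also underlies the walk of Liu, Sah, and Sawhney [15].

### D. Algorithm

**Algorithm 1: PM-III($k$), epoch $\ell$**

1. Take $\hat{\mathcal D}$ as the working distribution. Set $u^{(0)}=(1,0,0)$, and draw $H_0$ from $\pi$ conditioned on $|H_0|\le1/\rho$.
2. At the end of block $i=1,\dots,N$, whose sum is $B_i$:
   - Set $x_i=(B_i-m\mu)/(\sigma\sqrt m)$ and $V_i=H_{i-1}+x_i$.
   - Draw $(y_i,s^{(i)})$ from $K_i(\cdot\mid V_i)$.
   - Set $H_i=V_i-y_i$ and $u^{(i)}=(u^{(i-1)})^+(s^{(i)})$.
   - Pass $\tilde B_i=m\mu+\sigma\sqrt m\,y_i$ to PM-II, run with Laplace noise of scale $3(\ell+1)/\epsilon$ on each dyadic subsum.
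   - Clip the resulting noisy value of $\tilde B_1+\dots+\tilde B_i$ to $[0,n]$. Add the final clipped values of the earlier epochs, divide by the current time, and release the result.

Between block ends, the last release is repeated. Before the first block end, the release is $0$.

## IV. Privacy

PM-III protects both the individual samples and their distribution.

**Proposition 1.** For $\ell_0$ large enough, PM-III($k$) is $(\epsilon,0)$-DP on arbitrary streams in $[0,1]$.

*Proof:* See Appendix B. ∎

**Proposition 2.** For every $\eta>0$ and $\ell_0$ large enough, PM-III($k$) hides all but $k$ moments with leakage $\eta$.

*Proof:* See Appendix C. ∎

Both guarantees concern the whole transcript. An agent can therefore answer all queries from a single run, and the guarantees hold even if all receivers collude.

## V. Performance Analysis

### A. Leakage of PM-I and PM-II

**Proposition 3.** Under RR scheduling, PM-I and PM-II give mutually singular transcript laws for any two distinct distributions in $\mathfrak D$.

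*Proof:* With $M$ agents, queries are $M-1$ time steps apart. At each odd-numbered query after the first, subtract the previous noisy sum from the current one. In both mechanisms, the difference is a sum of $M-1$ fresh samples plus fresh noise.

These differences are i.i.d., so the transcript determines their moments almost surely. Cumulants add, so these moments determine the moments of $\mathcal D$. Since $\mathcal D$ has bounded support, they determine $\mathcal D$. ∎

### B. Noise of PM-III

**Proposition 4.** For $\ell_0$ large enough and an absolute constant $c'$, PM-III(3) has noise profile $O(\log^{c'}t)$ and PM-III(2) has noise profile $O(t^{1/5}\log^{c'}t)$.

*Proof:* See Appendix D. ∎

In particular, the releases of both versions estimate the true mean with mean squared error $(1+o(1))\mathsf{Var}[X^{(1)}]/t$.

### C. What Must Be Revealed

**Theorem 1.** Consider any online mechanism with noise profile $r$.

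1. If $\liminf_{t\to\infty}r(t)/t=0$, it reveals two moments.
2. If $\sum_t r(t)^{-5}=\infty$, it reveals three moments.

Both statements hold even if the mechanism is told the distribution.

*Proof:* See Appendix E. ∎

By [12], part 2 fails for a mechanism that is also told the future samples. The skewness is thus revealed because the release is online.

### D. What Can Be Hidden

**Theorem 2.** For all $\epsilon,\eta>0$, there are $(\epsilon,0)$-DP online mechanisms, not depending on $\mathcal D$, that

1. hide all but three moments with leakage $\eta$ and have noise profile $O(\log^{c'}t)$;
2. hide all but two moments with leakage $\eta$ and have noise profile $O(t^{1/5}\log^{c'}t)$.

*Proof:* Combine Propositions 1, 2, and 4. ∎

**Corollary 1.** Fix $\epsilon>0$ and $0<\eta<1$. The least $k$ for which an $(\epsilon,0)$-DP online mechanism with noise profile $O(t^\gamma)$ can hide all but $k$ moments with leakage $\eta$ is

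$$k(\gamma)=\begin{cases}3,&0<\gamma\le1/5,\\2,&1/5<\gamma<1,\\1,&1\le\gamma<2.\end{cases}$$

*Proof:* The first two cases follow from Theorems 1 and 2. For $\gamma<2$, the releases are consistent, so they reveal the mean.

For $\gamma\ge1$, use randomized response. Replace each sample $X$ by a bit that equals one with probability $(1+(e^\epsilon-1)X)/(1+e^\epsilon)$, and release the debiased average of the bits. This is $(\epsilon,0)$-DP and has profile $O(t)$, and its transcript law depends only on the mean. ∎

## VI. Conclusion

At the accuracy of the binary counting mechanism, up to logarithmic factors, a running mean must disclose its sender's mean, variance, and skewness, and need disclose nothing else. The skewness can be hidden as well once the mean squared noise exceeds $t^{-9/5}$ by a polylogarithmic factor.

The results are asymptotic. PM-III starts late, stores the synthetic path of the current epoch, and has a large logarithmic exponent that we did not optimize. The best logarithmic factors and a small-memory version remain open.

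## Appendix A: Proof of Lemma 2

The function $g_u$ is a bounded combination of derivatives of a mixture of the $\varphi_z$ with $z\ge1$. We therefore bound $\Phi=\varphi_z^{(a)}*(P-q)*P^{*(\tau-1)}$ for $a\le3$, uniformly in $z\ge1$. Put $T=z+\tau$.

Let $p$ be the characteristic function of $P$. A standardized sample is bounded by $\sqrt2/\sigma_0$. Hence, for a small constant $c_1>0$ and complex $|\omega|\le c_1\sqrt m$, we have $p(\omega)=e^{-\omega^2/2+\chi(\omega)}$, where

$$\chi(\omega)=\kappa(\mathrm i\omega)^3/6+O(|\omega|^4/m),\qquad|\chi(\omega)|\le C|\omega|^3/\sqrt m\le|\omega|^2/4 .$$

In this disc, the Fourier transform of $P-q$ is

$$e^{-\omega^2/2}\big[(e^\chi-1-\chi)+(\chi-\kappa(\mathrm i\omega)^3/6)\big],\tag{7}$$

which is $O(|\omega|^4/m)$ when $|\operatorname{Im}\omega|\le1$.

Move the inversion integral for $\Phi(v)$ to the line $\omega=x\pm\mathrm iT^{-1/2}$, with the sign that yields the factor $e^{-|v|/\sqrt T}$.

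- Inside the disc, $|e^{-z\omega^2/2}p(\omega)^{\tau-1}|\le Ce^{-Tx^2/4}$. This part of the integral is $O(m^{-1}T^{-(5+a)/2})$.
- Outside the disc, $|p(\omega)|\le p(\mathrm i\operatorname{Im}\omega)\le e^{1/T}$. This part is $O(e^{-c_2zm})$ for some $c_2>0$. Since $m\ge\ell^4$ and $\tau\le n$, it is at most $n^{-1}m^{-1}T^{-4}$.

Therefore

$$|\Phi(v)|\le Cm^{-1}T^{-(5+a)/2}e^{-|v|/\sqrt T}\le C\rho^2(\tau+v^2)^{-(5+a)/2}.$$

The first claim follows because $\tau+v^2\le3\ell^2(\tau+(v+w)^2)$.

Now change the working distribution by $\Delta$ in $W_1$. The characteristic function of one standardized sample changes by $O(\Delta)$ on a fixed complex disc. By Cauchy's estimates, $\chi$ changes by $O(\Delta|\omega|^3/\sqrt m)$, and its part beyond the cubic term changes by $O(\Delta|\omega|^4/m)$.

Thus (7) changes by $O(\Delta|\omega|^4/m)$, and $e^{-z\omega^2/2}p^{\tau-1}$ changes by $O(\Delta\tau|\omega|^3e^{-Tx^2/4})$. The bound on the inner integral gains a factor $\Delta$, and the outer bound already has a spare factor $n^{-1}$. ∎

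## Appendix B: Proof of Proposition 1

Change one sample, in block $i_0$ of epoch $\ell$. The estimate used in the next epoch costs $\epsilon/3$. A sample preceding the first epoch costs at most this amount.

Condition on the estimate used in epoch $\ell$, which is unaffected. Then $x_{i_0}$ changes by some $\Delta$ with $|\Delta|\le1/(\sigma\sqrt m)\lesssim\rho$. Map each trajectory to the one in which $y_{i_0}$ is replaced by $y_{i_0}+\Delta$. This translation leaves every $H_i$, every $u^{(i)}$, and every $V_i$ with $i\ne i_0$ unchanged. We bound the resulting change in the log-density. Steps before $i_0$ contribute nothing.

*Step $i_0$.* By (2) and (5), $\log F_{i_0}$ is Lipschitz in $(y,v)$ with constant $\tilde O(1)$. Shifting both arguments by $\Delta$ changes it by $\tilde O(\rho)$, uniformly in $(y,s)$. The same then holds for the logarithm of the normalizing constant.

*Step $i=i_0+d$, where $d\ge1$.* Only the number $\nu_i(v)$ changes, through the terms $j\le i_0$ of (3). Clipping is 1-Lipschitz, so Lemma 2 bounds this change by

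$$\tilde O\Big(|\Delta|\rho^2\sum_{\tau>d}(\tau+v^2)^{-3}\Big)=\tilde O\big(|\Delta|\rho^2(d+v^2)^{-2}\big).$$

The derivative of $\log K_i$ with respect to $\nu_i(v)$ is $1/G_i-\mathbb E_{K_i}[1/G_i]$. Its modulus is at most the oscillation of $1/G_i$ over $(y,s)$. By (5) for $|v|<2\ell$, and by (5) and (6) otherwise, this oscillation is $\tilde O\big((\langle v\rangle^2+b_0\langle v\rangle^3)/\rho\big)$. The step therefore contributes $\tilde O\big(|\Delta|\rho(1/d+b_0/\sqrt d)\big)$, whatever $v$ is.

Since $b_0\sqrt N\le1$, the total change is $\tilde O(\rho)$, which is at most $\epsilon/3$ for large $\ell_0$.

Under the map, only $\tilde B_{i_0}$ changes, and by at most one. It belongs to at most $\ell+1$ dyadic subsums, so the Laplace noise absorbs this change at cost $\epsilon/3$. The remaining operations are post-processing. ∎

## Appendix C: Proof of Proposition 2

Fix an epoch and condition on the past, assuming (1). The *oracle run* takes the true $\mathcal D$ as its working distribution and draws $H_0$ from $\pi$ without conditioning. In this appendix, hats mark quantities of the actual run.

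### 1) The Reference Law

Let $\mathsf R$ be the law under which $(y_i,s^{(i)})$ has conditional density proportional to $\varphi^*(y)(1+R_{u^{(i-1)}}(\bar y,s))$. This density is negligibly close in $L^1$ to $f_{u^{(i-1)}}$.

Summing over $s$ shows that the $y_i$ are i.i.d. under $\mathsf R$. Their law depends on $\mathcal D$ only through $\kappa$ if $k=3$, and not at all if $k=2$. Hence the law of $(m\mu+\sigma\sqrt m\,y_i)_{i\le N}$ under $\mathsf R$ depends only on the first $k$ moments of $\mathcal D$.

Up to negligible errors, the $y_i$ are centered and sub-Gaussian with an absolute constant, and the signs are i.i.d. uniform. For $k=2$, the coordinates of the unprojected $u^{(i)}-(1,0,0)$ are weighted sums of signs. Their squared weights sum to at most $Nb_0^2$, $b_1^2/b_0$, and $b_2^2/b_1$, respectively, and each of these is at most $\rho^2$. Sub-Gaussian tail bounds and a union bound show that $\mathsf R(\mathcal E_N^c)$ is negligible.

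### 2) The Oracle Run

Let $\Omega_i=(y_j,s^{(j)})_{j\le i}$. We claim that, on $\mathcal E_{i-1}$, the oracle law of $(\Omega_i,H_i)$ is

$$\mathsf R(\mathrm d\Omega_i)\,\alpha_i(h)\,\mathrm dh,\tag{8}$$

up to a negligible $L^1$ error. For $i=0$, (8) is exact.

For the inductive step, fix a history in $\mathcal E_{i-1}$ and give $H_{i-1}$ the density $\alpha_{i-1}$. Then $V_i$ has density $\alpha_{i-1}*P$. By Lemma 3, this is the $v$-marginal of

$$F^\circ(y,s,v)=f_u(y,s)\big(g_{u^+(s)}(v-y)+\nu_i(v)\big).$$

The functions $F^\circ$ and $F_i$ agree for $|y|\le\ell$, and both have negligible $L^1$ norm elsewhere. Since $K_i$ is the conditional density of $F_i$ given $v$,

$$\|(\alpha_{i-1}*P)K_i-F^\circ\|_1\le2\|F_i-F^\circ\|_1 .$$

With $h=v-y$, we have $F^\circ=f_u(y,s)\alpha_i(h)$. Markov kernels and restrictions to events do not increase $L^1$ errors. The errors therefore add over at most $N$ steps, which proves (8).

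We draw two conclusions from (8).

- We have $\int\alpha_N=u_0^{(N)}=1+\tilde O(\rho)$. So the oracle law of $\Omega_N$ is within $\tilde O(\rho)$ of $\mathsf R$, and $\Pr[\mathcal E_N^c]\lesssim\rho$.
- By (5), the law of $H_i$ on $\mathcal E_{i-1}$ has density at most $2\pi(h)$, apart from negligible mass.

### 3) The Actual Run

Let $\lambda=\sigma/\hat\sigma$ and $\beta=\sqrt m(\mu-\hat\mu)/\hat\sigma$, so that $\hat x_i=\lambda x_i+\beta$. By (1),

$$|\beta|\lesssim N^{-1/2},\qquad|\lambda-1|\lesssim n^{-1/2}\le\rho N^{-1/2}.$$

A shift of size $\beta$ is detectable over $N$ steps, so a cancellation is needed. The Gaussian part of $\pi$ provides it.

Describe the actual run in the coordinates given by $\hat H_i=\lambda H_i+\beta$ and $\hat y_i=\lambda y_i+\beta$. Then $\hat V_i=\lambda V_i+2\beta$. Both runs now satisfy

$$H_i=H_{i-1}+x_i-y_i,\qquad\tilde B_i=m\mu+\sigma\sqrt m\,y_i .$$

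Their initial laws differ by $\tilde O(\rho)$ in total variation. We compare their kernels at a common history in $\mathcal E_{i-1}$.

In the term of (3) with $\tau=i-j+1$, the arguments in the two runs differ by $\tilde O(N^{-1/2}(\tau+v^2))$. Both parts of Lemma 2, summed over $\tau$, give

$$|\hat\nu_i(\hat v)-\nu_i(v)|\lesssim\rho^2N^{-1/2}\langle v\rangle^{-2}.$$

Both kernels give negligible mass to $|y|>\ell/2$. For $|y|\le\ell/2$, put $h=v-y$, and factor $8F_i$ as $\varphi(y)\cdot\pi(h)\cdot(1+R_u)\cdot(G_i/\pi(h))$. By (2), (5), and the last display, passing to the actual run changes the logarithms of these four factors by, respectively,

$$-\beta y+\tilde O\Big(\frac\rho{\sqrt N}\Big),\quad\ \beta\frac{\pi'(h)}{\pi(h)}+\tilde O\Big(\frac\rho{\sqrt N}\Big),\quad\ \tilde O\Big(\frac\rho{\sqrt N}\Big),\quad\ \tilde O\Big(\frac{\rho\langle h\rangle}{\sqrt N}\Big).$$

Adding $\beta v$ to their sum does not affect the normalized kernel. Moreover, $\varphi'+h\varphi=0$ gives $\pi'+h\pi=\rho(\pi_1'+h\pi_1)$. On $|y|\le\ell/2$, the actual kernel is therefore proportional to $K_ie^\Lambda$, where

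$$|\Lambda|\lesssim N^{-1/2}\langle h\rangle\Big(\rho+\frac{\rho\pi_1(h)}{\pi(h)}\Big).$$

If $|\Lambda|\le1$ throughout this range, the quantity $d_i$ of Lemma 1 is at most $C\,\mathbb E_{K_i}[\Lambda^2]$ plus a negligible term. Otherwise $\sqrt N\lesssim|v|$. By the density bound in part 2, this has oracle probability $\tilde O(\rho/N)$ on $\mathcal E_{i-1}$. The same density bound and $\rho\pi_1\le\pi$ yield

$$\mathbb E[d_i\mathbf 1_{\mathcal E_{i-1}}]\lesssim\frac\rho N+\frac1N\int_{|h|\le N}\langle h\rangle^2\big(\rho^2\pi(h)+\rho\pi_1(h)\big)\,\mathrm dh\lesssim\frac\rho N .$$

By Lemma 1, the two runs are within $\tilde O(\rho^{1/3})$ in total variation.

### 4) All Epochs

Given the past and (1), the synthetic sums of epoch $\ell$ are within $\ell^{-2}$ of a law determined by the first $k$ moments of $\mathcal D$. Also, (1) fails with negligible probability. Coupling the epochs one after another, the full sequence of synthetic sums is within $2\sum_{\ell\ge\ell_0}\ell^{-2}$ of the product of these laws. This is at most $\eta/2$ for large $\ell_0$.

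The transcript is a fixed randomized function of the synthetic sums, so the triangle inequality completes the proof. ∎

## Appendix D: Proof of Proposition 4

The total variation bound of Appendix C is too weak to control a second moment. We analyze the actual run directly, in its own coordinates, using Lyapunov functions in the manner of Lamperti [17].

Assume (1). Condition each draw of $x_i$ and $y_i$ on having modulus at most $\ell$, which changes the law of the run negligibly. The $x_i$ have mean $\tilde O(N^{-1/2})$ and second moment $1+\tilde O(\rho)$.

Without the factor $G_i$ in (4), $y$ would have mean $0$ and second moment $1$, up to negligible errors. Put $L=1/\rho$. Given the past with $H_{i-1}=h$ and $|h|>L$, (6) therefore shows that the increment $H_i-H_{i-1}=x_i-y_i$ has

$$\text{mean }-\frac3h+\tilde O\Big(\frac\rho{|h|}+\frac1{\sqrt N}\Big)\quad\text{and second moment }\ 2+\tilde O(\rho).\tag{9}$$

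Let $p=4-1/\ell$ and $f(h,\tau)=|h|^p/(h^2+\tau)$ for $\tau\ge0$. Differentiation gives

$$f_{hh}-\frac3hf_h-f_\tau=p(p-4)\frac f{h^2}+\frac f{h^2+\tau}\Big(5-4p+\frac{8h^2}{h^2+\tau}\Big)\le-\frac{3f}{\ell h^2}.$$

A derivative of $f$ of order $a$ in $h$ and $a'$ in $\tau$ is $O(f/|h|^{a+2a'})$. By (9) and Taylor's formula, the expected one-step change of $f(H_j,i-j)$ equals the left side above plus $\tilde O(\rho f/h^2)$, as long as

$$L<|h|\le h^*:=\rho\sqrt N .$$

Hence $f(H_j,i-j)$, $j\le i$, is a supermartingale while $|H_j|$ stays in $(L,h^*]$. The same computation, without the factor $1/(h^2+\tau)$, applies to $|H_j|^p$.

Since $|H_0|\le L$, every excursion of $|H|$ above $L$ starts at a value of at most $2L$. Also, $|h|^{1/\ell}\le2$ for $|h|\le n$. Summing over the starting time $j$ of the excursion in progress at time $i$, optional stopping gives

$$\mathbb E\Big[H_i^2;\ \max_j|H_j|\le h^*\Big]\le L^2+2\sum_{j\le i}\frac{(2L)^4}{1+i-j}\lesssim\rho^{-4}.$$

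Applying optional stopping to $|H_j|^p$ for each possible starting time gives

$$\Pr\Big[\max_j|H_j|>h^*\Big]\le\frac{N(2L)^4}{(h^*)^p}\lesssim\frac{\rho^{-8}}N .$$

During an excursion, the sign of $H$ is constant, the steps are at most $2\ell$, and by (9) the outward drift is at most $\tilde O(N^{-1/2})$. Azuma's inequality gives $\max_j|H_j|\lesssim\sqrt N$, except with negligible probability. Combining the three bounds, $\mathbb E[H_i^2]\lesssim\rho^{-8}$ once a negligible event is excluded.

We have

$$\sum_{j\le i}(\tilde B_j-B_j)=\sigma\sqrt m\,(H_0-H_i),$$

and the PM-II noise has variance $\tilde O(1)$. Clipping to $[0,n]$ cannot increase the error. It also bounds the error by $n$ on all the excluded events, including the failure of (1). So each clipped partial sum has mean squared error $\tilde O(m\rho^{-8})$.

Adding the earlier epochs costs a factor of at most $\ell^2$, by Minkowski's inequality. The samples before the first epoch contribute a constant. Finally, if $t'$ is the last block end up to time $t$, then

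$$t^2\,\mathbb E\big[(\bar X^{(t')}-\bar X^{(t)})^2\big]\le t^2(1/t'-1/t)\le2m .$$

Thus $t^2\,\mathbb E[(Z^{(t)})^2]\lesssim m\rho^{-8}$, and the two choices of $m$ give the claim. ∎

## Appendix E: Proof of Theorem 1

Notation in this appendix is local. Let $J$ be uniform on $\{\pm1\}$, and draw the samples from $\mathcal D_J$. Let $\mathcal F_t$ be generated by the releases up to time $t$, and put $U_t=\mathbb E[J\mid\mathcal F_t]$.

Suppose that the two transcript laws are not mutually singular. Then $\omega=\mathbb E[1-U_\infty^2]>0$, and $\mathbb E[1-U_t^2]\ge\omega$ for all $t$. For $n$ a power of two, put $e_n=\mathbb E[(U_{2n}-U_n)^2]$. Since $U$ is a martingale bounded by one, $\sum_ne_n\le1$.

The mechanism is online, so given $J$, the samples after time $t$ are independent of everything up to time $t$. For a bounded function $\phi$ of these later samples,

$$\mathbb E[(J-U_t)\phi]=\tfrac12\big(\mathbb E_+[\phi]-\mathbb E_-[\phi]\big)\,\mathbb E[1-U_t^2].\tag{10}$$

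### 1) Mean and Variance

Since $r$ is nondecreasing, $r(2n)/n\to0$ along some sequence of powers of two. The releases are consistent along this sequence, so the two distributions have the same mean $\mu$. Put

$$S_t=\sum_{j\le t}(X^{(j)}-\mu),\qquad H_t=-tZ^{(t)}.$$

Then $S_t-H_t$ is $\mathcal F_t$-measurable and $\mathbb E[H_t^2]\le r(t)$.

Let $\xi=(S_{2n}-S_n)/\sqrt n$ and $\zeta=\xi-(H_{2n}-H_n)/\sqrt n$. Since $\zeta$ is $\mathcal F_{2n}$-measurable,

$$|\mathbb E[(J-U_n)\cos\zeta]|\le\sqrt{e_n}\to0 .$$

Along the chosen sequence, $\|\xi-\zeta\|_2\to0$. By (10) and the central limit theorem, $e^{-\sigma_+^2/2}=e^{-\sigma_-^2/2}$. This proves part 1.

### 2) Different Third Moments Force a Covariance to Move

Assume that $\sum_tr(t)^{-5}=\infty$. Then part 1 applies, so the means agree and the variances have a common value $\sigma^2$. Suppose that the third central moments $\kappa_+$ and $\kappa_-$ differ.

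Fix a large power of two $n$ with $r:=r(2n)\le n^{2/9}$. Let $m=\lceil K^2r^2\rceil$, where $K$ is a large constant, and let $N=\lfloor n/m\rfloor$. From now on, the index $i$ refers to time $n+im$. Define

$$C_i=\mathsf{Cov}(J,S_i\mid\mathcal F_i)=\mathbb E[(J-U_i)H_i\mid\mathcal F_i],\qquad v_i=\mathsf{Var}[S_i\mid\mathcal F_i].$$

Then $C_i^2\le v_i$ and $\mathbb E[v_i]\le r$. Write $\Delta$ for the increment from $i$ to $i+1$, and put

$$\tilde J=J-U_i,\qquad\xi=\Delta S/\sqrt m,\qquad\zeta=\xi-\Delta H/\sqrt m .$$

The variable $\zeta$ is $\mathcal F_{i+1}$-measurable, and $\|\xi-\zeta\|_2^2\le4r/m$. Expanding the characteristic function gives

$$\mathbb E_\pm[e^{\mathrm i\xi}]=e^{-\sigma^2/2}\Big(1-\frac{\mathrm i\kappa_\pm}{6\sqrt m}\Big)+O(1/m).\tag{11}$$

By (10), (11), and Taylor's formula at $\zeta$, there is a constant $c_0>0$, independent of $n$ and of the large constant $K$, such that

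$$c_0\le\sqrt m\,\big|\mathbb E[\tilde J\sin\xi]\big|\le\sqrt m\,\|\Delta U\|_2+\big|\mathbb E[\tilde J\,\Delta H\cos\zeta]\big|+\frac{4r}{\sqrt m}.$$

The expectation in the middle term equals

$$\mathbb E[\Delta C\cos\zeta]+\mathbb E[\Delta U\,H_{i+1}\cos\zeta]-\mathbb E[(\tilde JH_i-C_i)\cos\zeta].$$

The second summand has modulus at most $\sqrt r\,\|\Delta U\|_2$. In the third, $\tilde JH_i-C_i$ has mean zero and $L^2$ norm at most $2\sqrt r$. Replacing $\zeta$ by $\xi$ there costs at most $4r/\sqrt m$. What remains is $O(\sqrt r/m)$, by conditional independence and the real part of (11). Hence

$$c_0\le\mathbb E|\Delta C|+2\sqrt m\,\|\Delta U\|_2+O(1/K).$$

Let $\mathcal B_i$ be the event that $\max(|C_i|,|C_{i+1}|)\le\sqrt m$. Outside it, $|\Delta C|\le2(C_i^2+C_{i+1}^2)/\sqrt m$, and this bound has expectation at most $4/K$. We can therefore fix $K$ so that, for every $i<N$,

$$c_0/2\le\|\Delta C\,\mathbf 1_{\mathcal B_i}\|_2+2\sqrt m\,\|\Delta U\|_2 .\tag{12}$$

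### 3) Keeping the Covariance Small Leaks Information

The increment $\Delta S$ has mean zero given $J$ and the past. The law of total covariance gives

$$\mathbb E[\Delta C\mid\mathcal F_i]=-\mathsf{Cov}(U_{i+1},S_{i+1}\mid\mathcal F_i).$$

Since $\mathsf{Var}[S_{i+1}\mid\mathcal F_i]\le v_i+m$, it follows that

$$\mathbb E[\Delta C\mid\mathcal F_i]^2\le(v_i+m)\,\mathbb E[(\Delta U)^2\mid\mathcal F_i].$$

Let $\psi$ be the Huber function defined by $\psi(0)=0$ and $\psi'(x)=[x]_{\sqrt m}$. Since $\psi'(C_i)^2\le\min(v_i,m)$, we have $\psi'(C_i)^2(v_i+m)\le2mv_i$. The Cauchy–Schwarz inequality then gives

$$\big|\mathbb E[\psi'(C_i)\Delta C]\big|\le\sqrt{2mr}\,\|\Delta U\|_2 .$$

By convexity,

$$\psi(C_{i+1})-\psi(C_i)\ge\psi'(C_i)\Delta C+\tfrac12(\Delta C)^2\mathbf 1_{\mathcal B_i}.$$

Take expectations and sum over $i<N$, using $0\le\psi(x)\le x^2/2$ and $\sum_i\|\Delta U\|_2^2\le e_n$. This yields

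$$\sum_{i<N}\|\Delta C\,\mathbf 1_{\mathcal B_i}\|_2^2\le r+2\sqrt{2rne_n}.$$

Squaring (12) and summing now gives

$$N=O\big(r+\sqrt{rne_n}+r^2e_n\big).$$

Here $N$ is of order $n/r^2\ge n^{5/9}$, while $r+r^2e_n\le2n^{4/9}$. Therefore $e_n\ge c_1n/r(2n)^5$ for a constant $c_1>0$.

For the powers of two with $r(2n)>n^{2/9}$, we have $n/r(2n)^5\le n^{-1/9}$, which is summable. Since $\sum_ne_n\le1$, the sum of $n/r(2n)^5$ over all powers of two is finite. By monotonicity, $\sum_tr(t)^{-5}<\infty$, which is a contradiction. ∎
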